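\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tore}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\mub}{\overline{\mu}}
\newcommand{\ts}{t_\star}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Learning the slow modes of a diffusion from a dictionary\\ with an Adaptive Biasing Potential method}
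\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive biasing methods need a reaction coordinate, and learning a reaction coordinate usually needs equilibrium samples. We show how to break this circle for the overdamped Langevin dynamics on the torus, in continuous time, when the coordinate is sought in the linear span of $n$ given functions. We study an Adaptive Biasing Potential method in which a matrix replaces the weighted histogram. It runs in rounds, each restarted from a distribution bounded by $\chi$ times the Gibbs measure, such as the equilibrium within one well.

Let $\ts$ be the longest relaxation time left unresolved by some subspace of the span. The algorithm does not know this subspace. We prove that it computes equilibrium averages in a simulated time which is $\ts$ times a polynomial in $n$, $\chi$, the inverse accuracy, the inverse failure probability and some logarithms. The relaxation time of the diffusion enters only through these logarithms, and the constants do not depend on the dimension. At a further cost polynomial in the conditioning of the subspace, the same data give the relaxation times which lie well above $\ts$ with small relative error, even when they are exponentially long.

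The proof combines the change of time of Bena\"im and Br\'ehier, a pathwise comparison between the adaptive bias and every bias of a matrix family, and an $L^1$ bound on probability currents.
\end{abstract}

\section{Introduction}

Equilibrium averages and relaxation times are two of the main outputs of a molecular simulation, and metastability makes both expensive. Let $V$ be a smooth function on $\tore^d=(\R/\Z)^d$, let $\beta>0$, and let $\mu$ be the probability distribution proportional to $e^{-\beta V(x)}dx$. It is reversible for
\begin{equation}\label{eq:OL}
dX_r=-\nabla V(X_r)\,dr+\sqrt{2\beta^{-1}}\,dW_r .
\end{equation}
We write $L$ for the generator, $\Gamma(u,v)=\beta^{-1}\nabla u\cdot\nabla v$ and $\cE(u,v)=\mu(\Gamma(u,v))$, with $\Gamma(u)=\Gamma(u,u)$ and $\cE(u)=\cE(u,u)$. Variances, covariances and the norm $\|\cdot\|$ refer to $L^2(\mu)$ unless stated otherwise. The eigenvalues of $-L$ are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\ph_i$. When $V$ has several wells, the first relaxation times $1/\lambda_i$ are exponentially large in $\beta$.

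The Adaptive Biasing Potential (ABP) method \cite{Marsili,Dickson} subtracts from $V$ a function of a reaction coordinate $\xi$, computed from a weighted histogram of the past. Bena\"im and Br\'ehier \cite{BB16,BB19} proved its consistency, using a change of time after which $\mu$ is invariant whatever the bias. Efficiency has since been studied for related single-trajectory algorithms \cite{FJLS}, and exponential convergence is known for mean-field models \cite{LRS,LLM}. For umbrella sampling, \cite{LSW} gives non-asymptotic bounds, exponential in the dimension of $\xi$, under logarithmic Sobolev inequalities on its level sets. In all these works $\xi$ is given.

In applications, finding $\xi$ is a large part of the problem. A standard approach approximates the slow modes $\ph_1,\ph_2,\ldots$ by the Rayleigh--Ritz method in a dictionary of trial functions \cite{NoeNuske,Klus}. This requires samples from $\mu$, which are what the bias was meant to produce. One therefore alternates between learning and biasing \cite{McCarty,Belkacemi,Kang}. We know of no finite-time guarantee that such a loop overcomes metastability. The need for equilibrium training data is also singled out as an open problem in \cite{Guo}.

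In this paper we give a loop for which such a guarantee holds. The dictionary is a smooth map $g=(g_1,\ldots,g_n):\tore^d\to\R^n$, scaled so that $|g(x)|\le1$ for all $x$. For $c\in\R^n$, set $\psi_c=c\cdot g$. Define the positive semidefinite matrices of size $n+1$
\begin{equation}\label{eq:Q}
Q(x)=\begin{pmatrix}1&0\\0&\bigl(\Gamma(g_a,g_b)(x)\bigr)_{a,b\le n}\end{pmatrix},\qquad q=\max_x\tr Q(x).
\end{equation}
The method performs $J$ rounds of length $T$. Starting from $D_0=I$, round $j\in\{0,\ldots,J-1\}$ is
\begin{equation}\label{eq:ABP}
\begin{cases}
w_j=e^{\beta A_j}=\bigl(\tr(D_j^{-1}Q)\bigr)^{1/2},\\[2pt]
dX^j_r=-\nabla(V-A_j)(X^j_r)\,dr+\sqrt{2\beta^{-1}}\,dW^j_r,\qquad X^j_0\sim\nu,\\[2pt]
m_j=\frac1T\int_0^T e^{-\beta A_j(X^j_r)}\,\delta_{X^j_r}\,dr,\\[2pt]
D_{j+1}=D_j+m_j(Q/w_j).
\end{cases}
\end{equation}
The initial points and the Brownian motions are all independent. The total simulated time is $t=JT$, and the output is the weighted empirical distribution
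\[
\mub=\frac{m}{m(1)},\qquad m=m_0+\cdots+m_{J-1}.
\]
We assume that $\nu\le\chi\mu$ for some $\chi\ge1$. For instance, $\nu$ may be $\mu$ conditioned on one well of probability $1/\chi$. No sample from any other well is needed.

To measure the quality of the dictionary, fix any subspace $\mathcal C\subset\R^n$, of dimension $k\ge1$, and a number $R$ such that
\begin{equation}\label{eq:R}
|c|^2\le R^2\Var(\psi_c)\qquad\text{for all }c\in\mathcal C .
\end{equation}
Necessarily $R\ge1$. The \emph{unresolved time} of $\mathcal C$ is
\begin{equation}\label{eq:tstar}
\ts=\sup\Bigl\{\frac{\Var(u)}{\cE(u)}\ :\ u\text{ smooth and nonconstant},\ \cE(u,\psi_c)=0\text{ for all }c\in\mathcal C\Bigr\}.
\end{equation}
If these $\psi_c$ span $\ph_1,\ldots,\ph_k$, then $\ts=1/\lambda_{k+1}$. In general, $\ts$ is at most $1/\lambda_{k+1}$ plus the total Rayleigh--Ritz error on the first $k$ relaxation times, see \eqref{eq:KyFan}. The system \eqref{eq:ABP} does not involve $\mathcal C$, so the results below apply to the most favourable choice. Given $\alpha\in(0,1)$, set
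\begin{gather*}
\ell=1+2(k+1)\log\Bigl(1+\frac1{\lambda_1\ts}\Bigr),\qquad
J_0=(n+1)\log_2\Bigl(4q\Bigl(3+\frac{R^2}{\lambda_1^2\ts}\Bigr)\Bigr),\\
M=\frac{156\,\chi^2J^3}{\alpha}\,\log_2\frac{4\chi J^2}{\alpha}.
\end{gather*}

Our first result is that $\ts$ replaces $1/\lambda_1$ in the Monte Carlo error.

\begin{theorem}\label{th:averages}
Assume that $\nu\le\chi\mu$ and $J\ge J_0$. For every $T>0$ there is an event $\Omega_0$, of probability at least $1-\alpha$, such that for every smooth $f$
\[
\E\Bigl[\one_{\Omega_0}\bigl|\mub(f)-\mu(f)\bigr|^2\Bigr]\le168\,M\ell^2\,\frac{\ts}{t}\,\Var(f).
\]
\end{theorem}

The second result is that the Rayleigh--Ritz method, applied to $\mub$, finds the slow modes. For $\varepsilon>0$ define
\[
\hE(u,v)=\mub(\Gamma(u,v)),\qquad \hC(c)=\Var_{\mub}(\psi_c)-2\varepsilon|c|^2 .
\]
Let $\hat t_i$ be the supremum of those $s\ge0$ such that $\hC(c)\ge s\,\hE(\psi_c)$ on some $i$-dimensional subspace of $\R^n$. Computing $\hat t_i$ is a generalized eigenvalue problem of size $n$.

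\begin{theorem}\label{th:spectrum}
Assume that $\nu\le\chi\mu$ and $J\ge J_0$. Let $0<\delta\le1/10$, $\varepsilon=\delta^2/R^2$, and
\[
t\ge\frac{2184\,n^2M\ell^2}{\alpha\varepsilon^2}\,\ts,\qquad t_{\rm gap}=\frac{n\chi J}{\alpha\delta^2}\,\ts .
\]
With probability at least $1-3\alpha$, the following statements hold.
\begin{itemize}
\item[(i)] For every $i\in\{1,\ldots,k\}$ with $1/\lambda_i\ge t_{\rm gap}$, one has $|\lambda_i\hat t_i-1|\le8\delta$.
\item[(ii)] If $1/\lambda_k\ge t_{\rm gap}$, then the set of $c$ with $\hC(c)\ge\hE(\psi_c)/(2\lambda_k)$ contains a subspace of dimension $k$. Every $c$ in this set satisfies
\[
\dist_{L^2(\mu)}\bigl(\psi_c,\operatorname{span}(\ph_0,\ldots,\ph_k)\bigr)\le4\delta\Var(\psi_c)^{1/2}.
\]
\end{itemize}
\end{theorem}

The distribution $\nu$ can be generated from a single typical configuration. This is the only place where the dimension appears explicitly.

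\begin{corollary}\label{cor:one}
Let $t_{\rm eq}\ge\ts\bigl(1+d\log(2+\beta e^{\beta\osc V}/\ts)\bigr)$, and let $\nu_x$ be the law at time $t_{\rm eq}$ of \eqref{eq:OL} started at $x$. For all $x$ outside a set of $\mu$-measure at most $\alpha$, the assumption $\nu\le\chi\mu$ in Theorems~\ref{th:averages} and~\ref{th:spectrum} can be replaced by $\nu=\nu_x$, with $\chi=2(k+2)J/\alpha^2$ in the formulas. The probabilities become $1-2\alpha$ and $1-4\alpha$, and the additional simulated time is $Jt_{\rm eq}$.
\end{corollary}

With $J=\lceil J_0\rceil$, all these costs depend on $1/\lambda_1$ only through its logarithm. So a dictionary which leaves a polynomial time unresolved gives a polynomial simulated time, provided $n$, $\chi$ and the logarithms above are polynomial too. No functional inequality on level sets is assumed.

The results have the following limits. They concern \eqref{eq:ABP}, which differs from the system of \cite{BB16} by its restarts, its unnormalized weights and its matrix. The cost is simulated time: we do not discretize the diffusion. The polynomial factors are not optimized. Theorem~\ref{th:spectrum} is polynomial in $R$, so it is not efficient for modes carried by wells of exponentially small probability. Finally, a small $\ts$ is a demanding requirement: $\ts\le1/(K\lambda_1)$ forces the dictionary to reproduce $1/\lambda_1$ with relative error $1/K$. For averages, we prove more. By Theorem~\ref{th:oracle}, the method competes with \emph{every} fixed bias of the form $(2\beta)^{-1}\log\tr(\Theta Q)$, whatever the value of $\ts$ (see Remark~\ref{rem:rough}).

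Several ideas come from elsewhere. The change of time is that of \cite{BB16}. A bias built from the gradient of a learned committor is used in \cite{Kang}, and optimal non-adaptive biases are studied in \cite{CLSV}. The weights $w_j$ are modelled on $\ell^1$ Lewis weights \cite{CohenPeng}, and the determinant argument is familiar from online row sampling \cite{CMP}. The quantity \eqref{eq:tstar} is analogous to the approximation constants of multigrid theory \cite{FV}. Comparing a function with finitely many levels by means of a higher eigenvalue goes back to \cite{Kwok}; in \cite{KLV}, higher eigenvalues are used for sampling from equilibrium initial data. Proposition~\ref{prop:bias} uses the change of density behind the little Grothendieck theorem \cite{Pisier}.

Section~\ref{sec:construction} shows that the matrix family contains an efficient non-adaptive bias. Section~\ref{sec:proof1} shows that the adaptive method does almost as well, and proves Theorem~\ref{th:averages}. Section~\ref{sec:proof2} proves Theorem~\ref{th:spectrum} and Corollary~\ref{cor:one}.

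\section{Currents and construction of the ABP dynamics}\label{sec:construction}

Consider a fixed bias $A=\beta^{-1}\log w$, where $w$ is smooth and positive. Define
\begin{equation}\label{eq:sigma}
\cE_w(u)=\mu(w\Gamma(u)),\qquad
\|f\|_{-1,w}^2=\sup_u\frac{\Cov(f,u)^2}{\cE_w(u)},\qquad
\sigma_w^2(f)=2\mu(w)\|f\|_{-1,w}^2,
\end{equation}
the supremum being over smooth nonconstant $u$. The number $\sigma_w^2(f)$ is the asymptotic variance of the reweighted time average of $f$ along the biased diffusion, although we only use \eqref{eq:sigma} as a definition. It is unchanged when $w$ is multiplied by a constant.

The form of \eqref{eq:ABP} is suggested by a one-dimensional double well. Between the wells, the current $e^{-\beta V}\ph_1'$ is almost constant, so the weight $w=|\ph_1'|$ flattens the barrier. Since $\ph_1$ is unknown, we allow all the weights
\[
w_\Theta=\bigl(\tr(\Theta Q)\bigr)^{1/2},\qquad\Theta\text{ symmetric positive semidefinite}.
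\]
The update of $D_j$ extends the usual ABP rule. If $Q$ were diagonal, with the indicators of a partition as entries, then in round $j$ the value of $e^{-\beta A_j}$ on a cell would increase by between $\sqrt2-1$ and $1/2$ times the mass that $m_j$ gives to this cell.

\subsection{The unresolved time}

Let $G=(-L)^{-1}$ on centered functions, and let $S=\{\psi_c-\mu(\psi_c):c\in\mathcal C\}$. For centered $f$, let $G_Sf$ be the $\cE$-orthogonal projection of $Gf$ on $S$. Thus $\cE(G_Sf,\psi)=\mu(f\psi)$ for $\psi\in S$. The operator $G_S$ is self-adjoint in $L^2(\mu)$, vanishes on $S^\perp$, and has eigenvalues $t_1\ge\cdots\ge t_k>0$ on $S$. These are the Rayleigh--Ritz approximations of the relaxation times.

The function $u=(G-G_S)f$ is $\cE$-orthogonal to $S$. Hence $\cE(u)=\mu(fu)\le\|f\|\sqrt{\ts\cE(u)}$, which gives
\begin{equation}\label{eq:residual}
\cE\bigl((G-G_S)f\bigr)=\mu\bigl(f(G-G_S)f\bigr)\le\ts\|f\|^2 .
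\end{equation}
So $0\le G-G_S\le\ts$. By the min--max principle and the Poincar\'e inequality,
\begin{equation}\label{eq:Weyl}
t_i\le\frac1{\lambda_i}\le t_i+\ts\quad(1\le i\le k),\qquad \frac1{\lambda_{k+1}}\le\ts\le\frac1{\lambda_1}.
\end{equation}
In the other direction,
\begin{equation}\label{eq:KyFan}
\ts\le\frac1{\lambda_{k+1}}+\sum_{i=1}^k\Bigl(\frac1{\lambda_i}-t_i\Bigr).
\end{equation}
Indeed, after normalization, a function $u$ as in \eqref{eq:tstar} and the $k$ eigenvectors of $G_S$ in $S$ form an $\cE$-orthonormal family. By Ky Fan's inequality, the sum of their variances is at most $\sum_{i=1}^{k+1}1/\lambda_i$.

\subsection{An \texorpdfstring{$L^1$}{L1} bound on currents}

The $L^2(\mu)$ norm of $\Gamma(Gf)^{1/2}$ can be as large as $\lambda_1^{-1/2}\|f\|$. Its $L^1(\mu)$ norm is much smaller.

\begin{proposition}\label{prop:L1}
For every smooth centered $f$, one has $\mu\bigl(\Gamma(Gf)^{1/2}\bigr)\le\frac32\,\ell\sqrt{\ts}\,\|f\|$.
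\end{proposition}

\begin{proof}
Let $\|f\|=1$, $\psi=Gf$ and $\lambda=1/\ts\le\lambda_{k+1}$. Call a compact interval \emph{slow} if it supports a Lipschitz function $h$ with $\cE(h\circ\psi)<\lambda\|h\circ\psi\|^2$. Slow intervals exist (take $h=1$ on the range of $\psi$), and they all meet the range of $\psi$. By the min--max principle, no $k+2$ of them are pairwise disjoint.

We first find a set $Z$ of at most $k+1$ points which meets every slow interval. Set $z_0=-\infty$. As long as $(z_i,\infty)$ contains a slow interval, let $z_{i+1}$ be the infimum of the right endpoints of such intervals. If $z_{k+2}$ were defined, we could choose a slow interval in $(z_{k+1},\infty)$, then one in $(z_k,\infty)$ strictly to its left, and so on, which would give $k+2$ disjoint ones. So $Z=\{z_1,z_2,\ldots\}$ has at most $k+1$ points. If $[a,b]$ is slow and $i$ is the largest index with $z_i<a$, then $a\le z_{i+1}\le b$.

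It follows that
\begin{equation}\label{eq:levels}
\lambda\|h\circ\psi\|^2\le\cE(h\circ\psi)\qquad\text{for every Lipschitz }h\ge0\text{ vanishing on }Z.
\end{equation}
Indeed, on the range of $\psi$, the function $(h-\eta)_+$ with $\eta>0$ is a finite sum of Lipschitz functions supported in disjoint compact intervals which avoid $Z$. These intervals are not slow. Sum the corresponding inequalities and let $\eta\to0$.

Now set $\omega(z)=1+\lambda\dist(z,Z)$ and $F(z)=\int_0^z dy/\omega(y)$. Splitting this integral according to whether $\dist(y,Z)\le1/\lambda_1$ or not, we get
\[
|F(z)|\le\frac{2(k+1)}\lambda\log\Bigl(1+\frac\lambda{\lambda_1}\Bigr)+\frac{\lambda_1}\lambda|z| .
\]
Since $\|\psi\|\le1/\lambda_1$, this yields
\[
\mu\Bigl(\frac{\Gamma(\psi)}{\omega\circ\psi}\Bigr)=\cE(\psi,F\circ\psi)=\mu(f\,F\circ\psi)\le\|F\circ\psi\|\le\frac\ell\lambda .
\]
Apply \eqref{eq:levels} to $h=\sqrt\omega-1$, for which $|h'|^2\le\lambda^2/(4\omega)$. We obtain $\|h\circ\psi\|^2\le\ell/4$, hence $\mu(\omega\circ\psi)^{1/2}\le1+\sqrt\ell/2\le\frac32\sqrt\ell$. The Cauchy--Schwarz inequality now gives $\mu(\Gamma(\psi)^{1/2})\le\frac32\sqrt\ell\,\sqrt{\ell/\lambda}$.
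\end{proof}

\subsection{An efficient non-adaptive bias}

\begin{proposition}\label{prop:bias}
There is a positive semidefinite $\Theta$, with $\tr\Theta\le1+R^2/(\lambda_1^2\ts)$, such that $w=w_\Theta$ satisfies $w\ge1$, $\mu(w)\le3$ and
\begin{equation}\label{eq:resistance}
\mu\bigl(\Gamma(Gf)/w\bigr)\le28\,\ell^2\ts\|f\|^2\qquad\text{for all smooth centered }f.
\end{equation}
Consequently, for such $f$ and for $a=1,\ldots,n$,
\begin{equation}\label{eq:variances}
\sigma_w^2(f)\le168\,\ell^2\ts\|f\|^2,\qquad
\sigma_w^2\bigl(\Gamma(Gf,g_a)\bigr)\le4\cdot168\,\ell^2\ts\|f\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Set $B=2\ell\sqrt{\ts}$. Since $\ell\ge2$, Proposition~\ref{prop:L1} and \eqref{eq:residual} give
\begin{equation}\label{eq:L1S}
\mu\bigl(\Gamma(G_Sf)^{1/2}\bigr)\le B\|f\| .
\end{equation}
Let $\rho$ be a positive semidefinite operator of trace one on $S$, with eigenvalues $\rho_i$ and $L^2(\mu)$-orthonormal eigenvectors $f_i$. Set
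\[
\gamma_\rho=\sum_{i=1}^k\rho_i\,\Gamma(G_Sf_i),\qquad w=\bigl(1+\gamma_\rho/B^2\bigr)^{1/2}.
\]
The function $\gamma_\rho$ depends linearly on $\rho$. By compactness, we can choose $\rho$ so as to \emph{maximize} $\mu(w)$.

Write $G_Sf_i=\psi_{c_i}-\mu(\psi_{c_i})$ with $c_i\in\mathcal C$. Then $|c_i|\le R/\lambda_1$ by \eqref{eq:R} and \eqref{eq:Weyl}. Thus $w=w_\Theta$, where $\Theta$ has diagonal blocks $1$ and $B^{-2}\sum_i\rho_ic_ic_i^\top$, and the bound on $\tr\Theta$ follows.

To bound $\mu(w)$, let $\epsilon_i$ be independent uniform signs. For Euclidean vectors $v_i$, the variable $U=|\sum_i\epsilon_iv_i|$ satisfies $\E U^4\le3(\E U^2)^2$. By H\"older's inequality, $\E U^2\le3(\E U)^2$. Therefore, pointwise,
\[
\gamma_\rho^{1/2}\le\sqrt3\;\E\,\Gamma(G_Sf_\epsilon)^{1/2},\qquad f_\epsilon=\sum_i\epsilon_i\sqrt{\rho_i}\,f_i .
\]
As $\|f_\epsilon\|=1$, the bound \eqref{eq:L1S} gives $\mu(w)\le1+\sqrt3\le3$.

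Let $f\in S$ have norm one. The derivative of $\mu(w)$ along the segment from $\rho$ to the projector on $f$ is nonpositive at $\rho$. This means that
\[
\mu\bigl(\Gamma(G_Sf)/w\bigr)\le\mu(\gamma_\rho/w)\le B^2\mu(w)\le3B^2 .
\]
The bound extends to all centered $f$ of norm one, because $G_S$ vanishes on $S^\perp$. With \eqref{eq:residual} and $w\ge1$, we get $\mu(\Gamma(Gf)/w)\le6B^2+2\ts\le7B^2$. This is \eqref{eq:resistance}.

Finally, let $u$ be smooth and centered. By \eqref{eq:resistance} and the Cauchy--Schwarz inequality,
\[
|\mu(fu)|\le\mu\bigl(|\Gamma(Gf,u)|\bigr)\le\sqrt7\,B\,\|f\|\,\cE_w(u)^{1/2}.
\]
This proves the first bound in \eqref{eq:variances}. With $f=u$, it also gives $\|u\|\le\sqrt7\,B\,\cE_w(u)^{1/2}$. The second bound follows from $|g_a|\le1$ and the identity
\[
\mu\bigl(u\,\Gamma(Gf,g_a)\bigr)=\mu(fug_a)-\mu\bigl(g_a\Gamma(Gf,u)\bigr),
\]
in which each term on the right is at most $\sqrt7\,B\,\|f\|\,\cE_w(u)^{1/2}$ in absolute value.
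\end{proof}

\begin{remark}
The factor $\ts$ cannot be improved in general. Let $V(z,y)=V_1(z)+V_2(y)$, and let the dictionary consist of multiples of $\ph_1,\ldots,\ph_k$. Suppose that these depend only on $z$, and that $\ph_{k+1}$ depends only on $y$. Every $w_\Theta$ is then a function of $z$. Taking $u=\ph_{k+1}$ in \eqref{eq:sigma} gives $\sigma^2_{w_\Theta}(\ph_{k+1})\ge2/\lambda_{k+1}=2\ts$.
\end{remark}

\begin{remark}\label{rem:rough}
A rough description of the gradients of the slow modes also provides a good bias. Suppose that the span of the dictionary contains functions $\psi_1,\ldots,\psi_k$ with
\[
\Gamma(\ph_i)\le\Gamma(\psi_i),\qquad\mu\bigl(\Gamma(\psi_i)^{1/2}\bigr)\le K\mu\bigl(\Gamma(\ph_i)^{1/2}\bigr).
\]
Let $B$ be the constant of Proposition~\ref{prop:L1}, computed with $1/\lambda_{k+1}$ in place of $\ts$, as its proof allows. Take $w^2=1+\sum_i\Gamma(\psi_i)/(\lambda_iB)^2$. Then $\mu(w)\le1+kK$ and $\mu(\Gamma(G\ph_i)/w)\le B^2$. Hence $\Var(u)\le(kB^2+1/\lambda_{k+1})\,\cE_w(u)$, and so $\sigma_w^2(f)\le2(1+kK)(k+1)B^2\Var(f)$. Theorem~\ref{th:oracle} below applies to this bias too.
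\end{remark}

\section{Proof of Theorem~\ref{th:averages}}\label{sec:proof1}

We prove a comparison with all the weights $w_\Theta$. It does not use the particular form \eqref{eq:Q}.

\begin{theorem}\label{th:oracle}
Let $Q$ be any smooth field of positive semidefinite matrices of size $n+1$ whose first diagonal entry is $1$, and let $q=\max\tr Q$. Run \eqref{eq:ABP} with $\nu\le\chi\mu$. Let $\Theta$ be positive semidefinite, with $w_\Theta>0$ and $\mu(w_\Theta)=1$, and assume that
\[
J\ge(n+1)\log_2\bigl(4q(2+\tr\Theta)\bigr).
\]
Then there is an event $\Omega_0$, of probability at least $1-\alpha$, such that for every smooth $f$
\[
\E\Bigl[\one_{\Omega_0}\bigl|\mub(f)-\mu(f)\bigr|^2\Bigr]\le M\,\frac{\sigma^2_{w_\Theta}(f)}t .
\]
\end{theorem}

Theorem~\ref{th:averages} follows at once. Take $\Theta$ from Proposition~\ref{prop:bias} and divide it by $\mu(w_\Theta)^2\ge1$. This does not increase its trace and does not change \eqref{eq:variances}.

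\subsection{Pathwise properties of the ABP dynamics}

Each $D_j$ is positive definite, and $Q$ never vanishes. So each $w_j$ is smooth and positive, and \eqref{eq:ABP} is well posed. Let $e_0$ be the first basis vector of $\R^{n+1}$, and define
\[
\Theta_\star=\Theta+e_0e_0^\top+I/q,\qquad w_\star=w_{\Theta_\star},\qquad\kappa_j=\bigl(\tr(\Theta_\star D_j)\bigr)^{1/2}.
\]
Then $\max(1,w_\Theta)\le w_\star\le w_\Theta+\sqrt2$, so $\mu(w_\star)\le3$. The sequence $(\kappa_j)$ is nondecreasing, and $\kappa_j$ is determined by the rounds before round $j$.

\begin{proposition}\label{prop:pathwise}
For every realization of \eqref{eq:ABP}, one has $w_j\ge w_\star/\kappa_j$ for all $j$, and $\kappa_J\le m(w_\star)$.
\end{proposition}

\begin{proof}
A positive semidefinite matrix is bounded by its trace times the identity. Applied to $D_j^{1/2}\Theta_\star D_j^{1/2}$, this gives $\Theta_\star\le\kappa_j^2D_j^{-1}$, hence $w_\star\le\kappa_jw_j$. It follows that
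\[
\kappa_{j+1}^2-\kappa_j^2=m_j(w_\star^2/w_j)\le\kappa_j\,m_j(w_\star).
\]
Thus $\kappa_{j+1}\le\kappa_j+m_j(w_\star)/2$, and $\kappa_J-\kappa_0\le m(w_\star)/2$. It remains to prove that $\kappa_J\ge2\kappa_0$.

The matrix $D_j^{-1/2}(D_{j+1}-D_j)D_j^{-1/2}$ is positive semidefinite, and its trace is $m_j(w_j)=1$. Therefore $\det D_{j+1}\ge2\det D_j$, wherever the process goes during the round. By the arithmetic--geometric mean inequality, $\tr D_J\ge(n+1)2^{J/(n+1)}$. Using the assumption on $J$ and $q\ge1$, we conclude that
\[
\kappa_J^2\ge\frac{\tr D_J}q\ge4(n+1)(2+\tr\Theta)\ge4\Bigl(\tr\Theta+1+\frac{n+1}q\Bigr)=4\kappa_0^2 .\qedhere
\]
\end{proof}

So every adaptive weight dominates the unknown weight $w_\star$, divided by its empirical mass. We next show that this mass is unlikely to be much overestimated.

\subsection{Change of time}

Fix a smooth $w>0$, and let $X$ be the diffusion with potential $V-\beta^{-1}\log w$. Following \cite{BB16}, set $Y_s=X_r$, where $s=\int_0^r dr'/w(X_{r'})$. The generator of $Y$ is $\mathcal L_wu=wLu+\Gamma(w,u)$, and
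\[
-\mu(v\,\mathcal L_wu)=\mu\bigl(w\Gamma(u,v)\bigr).
\]
Thus $Y$ is reversible with respect to $\mu$ for every $w$, with Dirichlet form $\cE_w$. This gives two estimates which hold however poor the bias is. The second is the Kipnis--Varadhan inequality, with its usual proof by forward and backward martingales (see \cite{KLO}).

\begin{proposition}\label{prop:maximal}
Assume that $Y_0\sim\nu\le\chi\mu$. Let $h\ge0$ be continuous, let $f$ be smooth and centered, and let $a,\bar s>0$. Then
\begin{gather}
\PP\Bigl(\exists s>0:\ \int_0^sh(Y_r)\,dr>a\,s\,\mu(h)\Bigr)\le\frac\chi a,\label{eq:Hopf}\\
\E\sup_{s\le\bar s}\Bigl(\int_0^sf(Y_r)\,dr\Bigr)^2\le13\,\chi\,\bar s\,\|f\|_{-1,w}^2 .\label{eq:KV}
\end{gather}
\end{proposition}

\begin{proof}
It suffices to treat $\nu=\mu$ and $\chi=1$. The maximal ergodic theorem \cite{Krengel} states that, for a nonnegative stationary sequence, the supremum of the Ces\`aro means exceeds $a$ times the expectation with probability at most $1/a$. Apply it to the integrals of $h(Y)$ over successive intervals of length $2^{-p}$, and let $p\to\infty$. This gives \eqref{eq:Hopf}.

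For \eqref{eq:KV}, let $u$ be a smooth solution of $-\mathcal L_wu=f$, so that $\cE_w(u)=\|f\|_{-1,w}^2$. The process $N_s=u(Y_s)-u(Y_0)+\int_0^sf(Y_r)\,dr$ is a martingale, and $\E N_{\bar s}^2=2\bar s\,\cE_w(u)$. Let $N'$ be defined in the same way from $(Y_{\bar s-s})_{s\le\bar s}$, which has the same law as $(Y_s)_{s\le\bar s}$. Then
\[
2\int_0^sf(Y_r)\,dr=N_s+N'_{\bar s}-N'_{\bar s-s}.
\]
By Doob's inequality, the supremum of the absolute value of the right-hand side has $L^2$ norm at most $(2+1+2)(2\bar s\,\cE_w(u))^{1/2}$. This proves \eqref{eq:KV}, with constant $25/2$.
\end{proof}

Let $Y^j$ be the time change of $X^j$, and set $s_j=T\,m_j(1)$. We let $X^j$ continue after time $T$ with the same bias, so that $Y^j$ is defined at all times. Then
\[
m_j(h)=\frac1T\int_0^{s_j}h(Y^j_r)\,dr .
\]
Conditionally on the earlier rounds, $w_j$ is fixed and $Y_0^j\sim\nu$, so Proposition~\ref{prop:maximal} applies. From now on, $a=\chi J/\alpha$. By \eqref{eq:Hopf} and a union bound over the rounds, every fixed continuous $h\ge0$ satisfies
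\begin{equation}\label{eq:upper}
\PP\bigl(\mub(h)\le a\,\mu(h)\bigr)\ge1-\alpha .
\end{equation}

\subsection{End of the proof of Theorem~\ref{th:oracle}}

Let $\Omega_0=\{\mub(w_\star)\le3a\}$. It has probability at least $1-\alpha$ by \eqref{eq:upper}. By Proposition~\ref{prop:pathwise},
\begin{equation}\label{eq:clock}
\kappa_J\le3a\,m(1)\qquad\text{on }\Omega_0 .
\end{equation}
We may assume that $f$ is centered. Write $\sigma^2=\sigma_{w_\Theta}^2(f)$. Since $w_j\ge\max(1,w_\Theta)/\kappa_j$ and $\mu(w_\Theta)=1$,
\[
s_j\le T\kappa_j,\qquad\|f\|_{-1,w_j}^2\le\kappa_j\sigma^2/2 .
\]
Set $P=\lceil\log_2(aJ)\rceil$ and
\[
U_j=\sup_{0\le s\le T\kappa_j}\ \frac{\bigl(\int_0^sf(Y^j_r)\,dr\bigr)^2}{\kappa_j\,(s+2^{-P}T\kappa_j)} .
\]
Cut $[0,T\kappa_j]$ into $P+1$ intervals at the points $2^{-p}T\kappa_j$, $1\le p\le P$. On the interval with right endpoint $\bar s$, the denominator is at least $\kappa_j\bar s/2$. Applying \eqref{eq:KV} to each interval, conditionally on the earlier rounds, we find
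\[
\E U_j\le13\,(P+1)\,\chi\,\sigma^2 .
\]
By the Cauchy--Schwarz inequality,
\[
T^2m(f)^2\le\Bigl(\sum_jU_j\Bigr)\sum_j\kappa_j\bigl(s_j+2^{-P}T\kappa_j\bigr)
\le\Bigl(\sum_jU_j\Bigr)\,T\kappa_J\Bigl(m(1)+\frac{\kappa_J}a\Bigr).
\]
On $\Omega_0$, the bound \eqref{eq:clock} turns this into $\mub(f)^2\le12\,a\,T^{-1}\sum_jU_j$. Hence
\[
\E\bigl[\one_{\Omega_0}\mub(f)^2\bigr]\le\frac{156\,a\chi J(P+1)\,\sigma^2}T=\frac{156\,\chi^2J^3(P+1)}{\alpha}\,\frac{\sigma^2}t .
\]
Since $P+1\le\log_2(4\chi J^2/\alpha)$, this completes the proof of Theorems~\ref{th:oracle} and~\ref{th:averages}.\qed

\section{Proofs of Theorem~\ref{th:spectrum} and Corollary~\ref{cor:one}}\label{sec:proof2}

The dictionary may contain functions whose energy is carried by regions that the process never visits. We therefore do not try to approximate $\cE$ by $\hE$ on the whole span. We show instead that the identity $\cE(Gf,\psi)=\Cov(f,\psi)$ remains approximately true for $\hE$.

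\subsection{An empirical Poisson equation}

Let $H=\{\psi_c-\mu(\psi_c):c\in\R^n\}$, and set $b=na\ts=\delta^2t_{\rm gap}$.

\begin{proposition}\label{prop:Poisson}
Under the assumptions of Theorem~\ref{th:spectrum}, with probability at least $1-3\alpha$, for all $f\in H$ and $c\in\R^n$,
\begin{gather}
\bigl|\Var_{\mub}(\psi_c)-\Var(\psi_c)\bigr|\le\varepsilon|c|^2,\label{eq:mass}\\
\bigl|\Cov(f,\psi_c)-\hE(G_Sf,\psi_c)\bigr|\le\|f\|\Bigl(\varepsilon|c|+\sqrt{b\,\hE(\psi_c)}\Bigr).\label{eq:Poisson}
\end{gather}
\end{proposition}

\begin{proof}
Let $(f_p)$ be an orthonormal basis of $H$; it has at most $n$ elements. Set $\Delta^2=168M\ell^2\ts/t$, so that $13n^2\Delta^2\le\alpha\varepsilon^2$. We apply Theorem~\ref{th:oracle} to the normalized bias of Proposition~\ref{prop:bias}, and use \eqref{eq:variances}. Let $|\cdot|_F$ be the Frobenius norm.

The left-hand side of \eqref{eq:mass} is at most $e_1|c|^2$, where
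\[
e_1=\bigl|(\mub-\mu)(gg^\top)\bigr|_F+2\bigl|(\mub-\mu)(g)\bigr| .
\]
Since $|g|\le1$, summing over the entries gives $\E[\one_{\Omega_0}e_1^2]\le9\Delta^2$.

Next, let $e_2$ be the Frobenius norm of the matrix with entries $(\mub-\mu)(\Gamma(Gf_p,g_l))$, $l\le n$. Then $\E[\one_{\Omega_0}e_2^2]\le4n^2\Delta^2$. As $\cE(Gf,\psi_c)=\Cov(f,\psi_c)$,
\[
\bigl|\Cov(f,\psi_c)-\hE(Gf,\psi_c)\bigr|\le e_2\|f\||c| .
\]
By Markov's inequality, $\max(e_1,e_2)\le\varepsilon$ with probability at least $1-2\alpha$.

Finally, $h=\sum_p\Gamma((G-G_S)f_p)$ satisfies $\mu(h)\le n\ts$ by \eqref{eq:residual}. By \eqref{eq:upper}, $\mub(h)\le b$ with probability at least $1-\alpha$. In that case $\hE((G-G_S)f)\le b\|f\|^2$ for all $f\in H$, and the Cauchy--Schwarz inequality for $\hE$ gives \eqref{eq:Poisson}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:spectrum}}

We work on the event of Proposition~\ref{prop:Poisson}. Let $i\le k$ satisfy $1/\lambda_i\ge t_{\rm gap}$. Then $\ts\le b\le\delta^2/\lambda_i$, and \eqref{eq:Weyl} gives $1-\delta^2\le\lambda_it_i\le1$. We shall use $\varepsilon R\le\delta^2$, and the following elementary fact, valid for $y\ge0$ and $\delta\le1/10$:
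\begin{equation}\label{eq:quadratic}
(1-\delta^2)y^2\le1+\delta^2+\delta y\quad\Longrightarrow\quad y\le1+\delta .
\end{equation}

\emph{Lower bound on $\hat t_i$.} Consider the $i$-dimensional space of $c\in\mathcal C$ such that $\psi_c-\mu(\psi_c)$ is a combination of the first $i$ eigenvectors of $G_S$. Take such a $c$ with $\Var(\psi_c)=1$. Then $|c|\le R$, and $\psi_c-\mu(\psi_c)=G_Sf$ for some $f\in S$ with $\|f\|\le1/t_i$. By \eqref{eq:Poisson},
\[
t_i\,\hE(\psi_c)\le1+\delta^2+\sqrt{b\,\hE(\psi_c)} .
\]
Applying \eqref{eq:quadratic} with $y^2=\hE(\psi_c)/\lambda_i$ gives $\hE(\psi_c)\le(1+\delta)^2\lambda_i$. By \eqref{eq:mass}, $\hC(c)\ge1-3\delta^2$. Hence
\begin{equation}\label{eq:lower}
\lambda_i\hat t_i\ge\frac{1-3\delta^2}{(1+\delta)^2}\ge1-3\delta .
\end{equation}

\emph{Upper bound on $\hat t_i$.} Let $s>0$, and let $c\ne0$ satisfy $\hC(c)\ge s\,\hE(\psi_c)$. By \eqref{eq:mass}, $0\le\hC(c)\le\Var(\psi_c)-\varepsilon|c|^2$. We can therefore normalize $c$ so that $\Var(\psi_c)=1$, and then
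\begin{equation}\label{eq:normalized}
\varepsilon|c|\le\sqrt\varepsilon\le\delta,\qquad\hE(\psi_c)\le1/s .
\end{equation}
Suppose that $\hC(c)\ge s\,\hE(\psi_c)$ on a subspace of dimension $i$. Choose $c$ in it, normalized as above, such that $f=\psi_c-\mu(\psi_c)$ is orthogonal to the first $i-1$ eigenvectors of $G_S$. The function $u=G_Sf$ has norm at most $t_i\le1/\lambda_i$. Up to a constant, it equals $\psi_{c'}$ with $|c'|\le R/\lambda_i$. By \eqref{eq:Poisson} for the pair $(f,c')$,
\[
\hE(u)\le\frac{1+\delta^2}{\lambda_i}+\sqrt{b\,\hE(u)} .
\]
Applying \eqref{eq:quadratic} with $y^2=\lambda_i\hE(u)$ gives $\hE(u)\le(1+\delta)^2/\lambda_i$. Now use \eqref{eq:Poisson} for the pair $(f,c)$, together with \eqref{eq:normalized}:
\[
1\le\sqrt{\hE(u)\,\hE(\psi_c)}+\delta+\sqrt{b\,\hE(\psi_c)}\le\delta+\frac{1+2\delta}{\sqrt{\lambda_is}} .
\]
Hence $\lambda_i\hat t_i\le(1+2\delta)^2/(1-\delta)^2\le1+8\delta$. This proves (i).

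\emph{The slow subspace.} Take $i=k$. The existence of the subspace in (ii) follows from \eqref{eq:lower}, since $1-3\delta>1/2$. Let $c\ne0$ be as in (ii), normalized so that \eqref{eq:normalized} holds with $s=1/(2\lambda_k)$. Write $\psi_c-\mu(\psi_c)=v+f$, where $v\in S$ and $f\in H\cap S^\perp$. Since $G_Sf=0$ and $\Cov(f,\psi_c)=\|f\|^2$, the bound \eqref{eq:Poisson} gives $\|f\|\le(1+\sqrt2)\delta$. The squared distance from $v$ to $\operatorname{span}(\ph_0,\ldots,\ph_k)$ is at most
\[
\frac{\cE(v)}{\lambda_{k+1}}\le\frac{\ts}{t_k}\le\frac{\delta^2}{1-\delta^2}.
\]
The two distances add up to at most $4\delta$, which proves (ii).\qed

\subsection{Proof of Corollary~\ref{cor:one}}

By the min--max principle, $\lambda_i$ is at least $\beta^{-1}e^{-\beta\osc V}$ times the corresponding eigenvalue of $-\Delta$ on $\tore^d$. With $s=\ts\beta^{-1}e^{-\beta\osc V}$, this gives
\[
\sum_ie^{-\ts\lambda_i}\le\Bigl(\sum_{l\in\Z}e^{-4\pi^2l^2s}\Bigr)^d\le\bigl(1+(4\pi s)^{-1/2}\bigr)^d\le(2+1/s)^d .
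\]
Let $p_x=d\nu_x/d\mu$. Since $\lambda_i\ge1/\ts$ for $i>k$,
\[
\int\|p_x\|^2\,\mu(dx)=\sum_ie^{-2t_{\rm eq}\lambda_i}\le k+1+e^{1-2t_{\rm eq}/\ts}(2+1/s)^d\le k+2 .
\]
Thus $\|p_x\|^2\le(k+2)/\alpha$ for all $x$ outside a set of $\mu$-measure at most $\alpha$. For such $x$,
\[
\nu_x(p_x>\chi/2)\le\frac{2\|p_x\|^2}\chi\le\frac\alpha J\le\frac12 .
\]
So, with probability at least $1-\alpha$, all $J$ initial points belong to $\{p_x\le\chi/2\}$. Conditionally on this event, they are independent, with a common law bounded by $\chi\mu$, and they remain independent of the Brownian motions. Theorems~\ref{th:averages} and~\ref{th:spectrum} apply under the conditional probability, and the corollary follows.\qed

\end{document}
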